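# Worst-Case Robustness of Bacterial Micro-Colonies in a Network Formation Game with Complete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Canzian, Zhao, Wong and van der Schaar, a stable network of bacteria recovers from the loss of a number of links that is linear in the number $K_H$ of high type bacteria, provided that the link cost $c$ is small. We determine how far this guarantee extends under complete information. Let $R$ be the least number of links whose removal from some reachable stable network makes recovery fail with positive probability. Let $c^*=f_H/(1-\delta)$, where $f_H$ is the benefit supplied by a high type bacterium and $\delta$ is the spread factor. Suppose that the number of low type bacteria is fixed, even and large enough. We prove that $R=\Omega(K_H)$ for $f_H<c<c^*$, and that $R=1$ for $c=c^*$. For $c>c^*$, we prove that $R$ is sublinear and equals $K_H^{\alpha+o(1)}$. The exponent $\alpha>0$ is an explicit function of the growth rate of a class of trees, and it has order $1/c$ for large $c$. A polynomial lower bound persists for $c>c^*$ when low type bacteria form a small enough fraction of the population. If their fraction is large enough, $\delta\ge0.998$ and $c$ is large, then one link again suffices.

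## I. Introduction

Bacteria on a surface gather into micro-colonies, where they share the polysaccharides that protect them. A treatment that cuts the adhesive links between cells lowers the benefit of staying. Some cells may then leave, and their departure may drive out others. It is natural to ask how few cuts can dissolve a large community in this way.

Canzian, Zhao, Wong and van der Schaar [1] introduced a game in which this question is precise. Low type bacteria link for free, whereas high type bacteria pay a cost $c$. The two types supply benefits $f_L<f_H$, which decay by a factor $\delta$ per link. Theorem 3 of [1] guarantees, under complete information, that a stable network recovers from the removal of $K_H/(2(N_{th,2}+1))$ links. However, the constant $N_{th,2}$ is defined only when $c<f_L/(1-\delta)$.

This paper treats the larger costs. Like [1], we consider the worst case over the stable networks that the game can produce and over the removed links. Let $R$ be the least number of removals that makes the probability of recovery smaller than 1. For a fixed, even and sufficiently large number $K_L$ of low type bacteria, we find three regimes, separated by $c^*=f_H/(1-\delta)$.

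| Cost | Robustness as $K_H\to\infty$ |
|---|---|
| $f_H<c<c^*$ | $R=\Omega(K_H)$ |
| $c=c^*$ | $R=1$ |
| $c>c^*$ | $R=K_H^{\alpha+o(1)}$ and $R=O(K_H/\log K_H)$ |

Hence no choice of constant extends the linear guarantee to $c\ge c^*$, and robustness is not monotone in the cost.

The main contribution is the last row, for which we give a construction and a lower bound with the same exponent,
$$\alpha=\min\Big\{\frac1{1+\beta},\;1-\frac\beta2\Big\}.$$
Here $\delta^{-\beta}$ is the largest growth rate of trees of high type bacteria that fall apart when left alone. We have no closed form for $\beta$, but we prove that $0\le\beta<2$ and that $\alpha=\Theta(1/c)$ as $c\to\infty$.

We also let $K_L$ grow. For $c>c^*$, a polynomial lower bound holds as long as $K_L/K_H$ is below a positive constant. This condition cannot be dropped in general: for $\delta\ge0.998$ and large $c$, we have $R=1$ once $K_L/K_H$ exceeds another constant.

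Section II discusses earlier work and Section III recalls the model. Section IV studies the trees that fall apart. Section V derives the bounds on $R$, and Section VI concludes.

## II. Related Works

### A. Network formation

The game of [1] combines the distance-discounted benefits of Jackson and Wolinsky [2] with myopic dynamics in the style of Watts [3]. To our knowledge, Theorem 3 of [1] is the best previous bound on $R$. Our Lemma 1 and Proposition 2 adapt arguments from that paper. Those arguments rely on every large component being able to retain its members. This fails for $c\ge c^*$, and we use the formation history instead.

### B. Unraveling and growth of trees

If an agent counts only its neighbors, a cascade of departures ends at the $k$-core [4]. Shrinking the $k$-core by deleting edges or vertices has been studied as a computational problem on a given graph [5], [6]. Our question differs because benefits travel along paths, and because the agents must have been willing to build the network.

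Three of our tools have classical models. Lemma 3 is a discounted analogue of the bound of Lick and White [7] on the number of edges of a $k$-degenerate graph. The splitting of paths in Lemma 5 follows the idea of Haagerup's inequality [8]. Lemma 7 is a finite version of the idea behind Furstenberg's theorem on subperiodic trees [9, Ch. 3]. We prove all three directly.

## III. System Model

### A. The game

There are $K_L$ low type and $K_H\ge1$ high type bacteria, and $K=K_L+K_H$. Throughout, $0<f_L<f_H<c$ and $0<\delta<1$. Bacterium $j$ supplies $f_j\in\{f_L,f_H\}$ according to its type. For a network $G$ with distances $d_{ij}$, define
$$B_G(i)=\sum_{j\ne i}\delta^{d_{ij}-1}f_j,\qquad W_G(i)=f_i+\delta B_G(i),$$
where the sum runs over the component of $i$. We call $B_G(i)$ the *benefit* of $i$. A singleton that links to $i$ obtains the benefit $W_G(i)$, and we call $i$ *attractive* if $W_G(i)\ge c$.

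A linked high type bacterium has utility $B_G(i)-c$, a linked low type bacterium has utility $B_G(i)$, and a singleton has utility 0. Under complete information, the myopic equilibrium of [1, Sec. IV] gives the following two steps in each slot.

1. A high type bacterium with benefit below $c$ *leaves*, that is, breaks all its links, if all of them are at least $\ell_{min}$ slots old. No other bacterium breaks a link.
2. If there are singletons, then with a positive probability depending on their number, a uniformly chosen singleton $i$ approaches some $j\ne i$. The target $j$ is drawn with probability proportional to $h(\deg j)$, where $h$ is positive and non-decreasing. If $j$ is a singleton, the link forms exactly when both have low type. Otherwise it forms exactly when $i$ has low type or $j$ is attractive.

The network is always a forest. Starting from the empty network, benefits only increase, so no link is broken. A network is *stable* if it has no singleton and none of its links will ever be broken.

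### B. Robustness

A stable network is *admissible* if it is reached from the empty network with positive probability. Equivalently, it has no singleton and can be built one link at a time by step 2. In particular, every high type bacterium joined it as a leaf, with benefit at least $c$.

Now remove some links and let the game continue. The network *recovers* if it converges to a stable network.

**Definition 1.** The *robustness* $R=R(K_L,K_H)$ is the least number of links whose removal from some admissible network makes the probability of recovery smaller than 1. If there is no such removal, $R=\infty$.

We use one criterion for recovery and one for failure. A *subtree* is a nonempty connected subgraph.

**Lemma 1.** *If the network after the removal has a subtree $S$ with $B_S(i)\ge c$ for all $i\in S$, then it recovers with probability 1.*

*Proof.* No member of $S$ ever leaves. Let $j$ be the neighbor in $S$ of a leaf $i$ of $S$. Then $W_S(j)\ge B_S(i)\ge c$, so a singleton that approaches $j$ links to it forever. Whenever step 2 has a singleton available, this happens with probability bounded away from 0, and it can happen at most $K$ times. Almost surely, therefore, step 2 eventually never has a singleton available. From then on no link is formed. None is broken either, because a departure creates a singleton. ∎

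**Lemma 2.** *Suppose that the network after the removal has the following properties.*

1. *Every low type bacterium has a low type neighbor, some component contains only low type bacteria, and the network induced by the low type bacteria has no attractive member.*
2. *Whichever high type bacteria have left, one of those still linked, if there is any, has benefit below $c$.*

*Then, with positive probability, all high type bacteria become singletons forever.*

*Proof.* Only high type bacteria can be singletons, and they refuse to join the component of low type bacteria. So with positive probability no link forms for $\ell_{min}+K_H$ slots. By property 2, all high type bacteria are then singletons. By property 1, no link can form afterwards. ∎

Below, $C$ denotes a positive constant that may change from line to line. Constants may depend on the model parameters and on auxiliary parameters, but never on the population sizes.

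## IV. Fragile Trees

Let $r^*=1/(1-\delta)$. For a finite tree $T$, put
$$\phi_T(v)=\sum_{u\ne v}\delta^{d_{uv}-1},\qquad E(T)=\frac12\sum_v\phi_T(v).$$

**Definition 2.** For $r>1$, a tree is *$r$-fragile* if each of its subtrees $S$ has a vertex $v$ with $\phi_S(v)<r$.

Subtrees of $r$-fragile trees are $r$-fragile. In a star with $k$ leaves, $\phi\ge\delta k$ at every vertex. Hence an $r$-fragile tree has all degrees below $r/\delta$, and a ball of radius $J$ in it has at most $(1+r/\delta)^J$ vertices.

For $r\ge r^*$, let $s_k$ be the largest number of vertices at distance exactly $k$ from a vertex of an $r$-fragile tree. Paths are $r$-fragile, so $s_k\ge1$. Also $s_{j+k}\le s_js_k$. By Fekete's lemma,
$$b=b(r)=\lim_{k\to\infty}s_k^{1/k}\ge1$$
exists, and $s_k\ge b^k$ for all $k$.

### A. Growth rate

We first show that the average benefit in a fragile tree is bounded. Deleting vertices one by one does not prove this directly, because deleting an internal vertex also separates the pairs on its different sides.

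**Lemma 3.** *Every $r$-fragile tree satisfies $E(T)\le r|T|$.*

*Proof.* Let $F(n)=\sum_{i=0}^{n-1}\min(i,r)$. We prove by induction that $E(T)\le F(|T|)$. The case $|T|=1$ is trivial.

For positive integers $m,n$ and reals $0\le x\le m$, $0\le y\le n$ with $x+y\le r$, we have
$$F(m+n)-F(m)-F(n)=\sum_{i=0}^{n-1}\big[\min(m+i,r)-\min(i,r)\big]\ge xy.\tag{1}$$
Indeed, all terms are nonnegative, and each of the $\lceil y\rceil$ terms with $i<y$ equals $\min(m,r-i)\ge x$.

Let $|T|=n\ge2$ and choose $v$ with $\phi_T(v)<r$. Let $T_1,\dots,T_k$ be the components of $T-v$, and put $x_j=\sum_{u\in T_j}\delta^{d_{uv}-1}$. Then $x_j\le|T_j|$ and $\sum_jx_j=\phi_T(v)<r$. The induction hypothesis and repeated use of (1) give
$$E(T)=\sum_jE(T_j)+\delta\sum_{i<j}x_ix_j+\phi_T(v)\le F(n-1)+\min(n-1,r)=F(n).\qquad∎$$

This bound limits how fast a fragile tree can branch.

**Lemma 4.** *For $r\ge r^*$ we have $1-b\delta^2\ge\delta(b-1)^2/(2rb)$ and $b\delta^2<1$.*

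*Proof.* Both claims are trivial if $b=1$. Otherwise fix $1<a<b$. Take a rooted $r$-fragile tree whose level sizes $n_j$ satisfy $n_k\ge b^k$. Choose $D\le k$ maximizing $n_Da^{-D}$, and let $T$ consist of levels $0,\dots,D$. Since $(r/\delta)^D\ge n_D\ge(b/a)^k$, we have $D\to\infty$ as $k\to\infty$. By the choice of $D$,
$$n_{D-i}\le n_Da^{-i}\quad(0\le i\le D),\qquad |T|\le \frac{a\,n_D}{a-1}.$$

Let $P_i$ count the ordered pairs of vertices at level $D$, equal or not, whose distance is at most $2i$. Group these vertices by their ancestor at level $D-i$. The Cauchy–Schwarz inequality gives $P_i\ge n_D^2/n_{D-i}\ge n_Da^i$ for $i\le D$. Summing over $u,w$ at level $D$,
$$n_D+2\delta E(T)\ge\sum_{u,w}\delta^{d_{uw}}=(1-\delta^2)\sum_{i\ge0}\delta^{2i}P_i\ge(1-\delta^2)\,n_D\sum_{i=0}^D(a\delta^2)^i.$$
Apply Lemma 3, divide by $n_D$ and let $k\to\infty$. We obtain $a\delta^2<1$ and
$$1+\frac{2\delta ra}{a-1}\ge\frac{1-\delta^2}{1-a\delta^2}.$$
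This rearranges to $1-a\delta^2\ge\delta(a-1)^2/(2ra)$. Letting $a\uparrow b$ proves both claims. ∎

We can now define the exponent. For $r\ge r^*$, put $q=\max(\delta,b\delta^2)<1$ and $\beta=\ln b/\ln(1/\delta)\in[0,2)$, and let
$$\alpha(r)=\frac{\ln(1/q)}{\ln(b/q)}=\min\Big\{\frac1{1+\beta},\,1-\frac\beta2\Big\}\in(0,1].\tag{2}$$

**Proposition 1.** *If $r\ge r_1:=2/(\delta(1-\delta)^2)$, then*
$$\frac{\delta(1-\delta)}{4r}\le\alpha(r)\le\frac1{\delta(1-\delta)^2r}.$$

*Proof.* Put $y=2/(\delta(1-\delta)r)\le1-\delta$ and $a=(1-y)/\delta^2\ge1/\delta$. Let $n_k=2^{\lfloor k\log_2a\rfloor}$, so that $a^k/2<n_k\le a^k$. Let $U_D$ be the tree of depth $D$ in which each vertex at level $k<D$ has $n_{k+1}/n_k$ children.

Each vertex has at most $2a^j$ descendants $j$ levels below it. A vertex no deeper than $v$ is reached from $v$ by $i$ steps up and $j\le i$ steps down. Hence
$$\sum_{u\ne v,\ u\text{ no deeper than }v}\delta^{d_{uv}-1}\le\sum_{0\le j\le i}2a^j\delta^{i+j-1}-\frac2\delta=r-\frac2\delta<r-2.\tag{3}$$
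Applying (3) to a deepest vertex of each subtree shows that $U_D$ is $r$-fragile. Thus $b\ge a\ge1/\delta$. By convexity of $-\ln(1-y)$ on $[0,1-\delta]$,
$$\alpha(r)=\frac{-\ln(b\delta^2)}{2\ln(1/\delta)}\le\bar\alpha(r):=\frac{-\ln(1-y)}{2\ln(1/\delta)}\le\frac y{2(1-\delta)}=\frac1{\delta(1-\delta)^2r}.\tag{4}$$

Since $b\ge1/\delta$, Lemma 4 gives $-\ln(b\delta^2)\ge1-b\delta^2\ge(1-\delta)^2/(2r)$. The lower bound follows from $\ln(1/\delta)\le(1-\delta)/\delta$. ∎

### B. Fragile trees need outside support

The strict inequality $b\delta^2<1$ implies that distant pairs contribute little on average.

**Lemma 5.** *For $r\ge r^*$ and $\varepsilon>0$, there is $J$ such that every $r$-fragile tree satisfies*
$$\sum_{(u,w):\,d_{uw}>J}\delta^{d_{uw}-1}\le\varepsilon|T|.$$

*Proof.* Fix $b<a<\delta^{-2}$, so that $s_i\le Ca^i$. Root $T$, and let $n_i(v)$ count the descendants $i$ levels below $v$. Then $n_i(v)\le s_i$ and $\sum_vn_i(v)\le|T|$. Split each path at its vertex nearest the root. The number of ordered pairs at distance $k$ is then at most
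$$\sum_{i+j=k}\sum_vn_i(v)n_j(v)\le|T|\sum_{i+j=k}\min(s_i,s_j)\le C(k+1)a^{k/2}|T|.$$
The claim follows because $\delta\sqrt a<1$. ∎

A *growth order* of a tree is an ordering in which each vertex but the first is adjacent to an earlier vertex. Given such an order, put
$$I(v)=\sum_{u\text{ earlier than }v}\delta^{d_{uv}-1}.$$
The next lemma is the key to our lower bound. It shows that a fixed fraction of the members of a fragile tree could not have joined without help from outside the tree.

**Lemma 6.** *For $r>r^*$ there is $\theta\in(0,1)$ such that, for every growth order of every $r$-fragile tree $T$, at least $\theta|T|$ vertices have $I(v)\le r-\theta$.*

*Proof.* Let $A=\sum_v\max(r-I(v),0)$. By Lemma 3, $\sum_vI(v)=E(T)\le r|T|$, and so $\sum_v|I(v)-r|\le2A$. Put $\eta=\frac12\min(\delta,r-r^*)$, and call $v$ *tight* if $|I(v)-r|<\eta$. At most $2A/\eta$ vertices are not tight.

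Root $T$ at its first vertex, so that every other vertex comes after its parent. Suppose that $v$ and $v'$ are siblings and that $v$ comes first. Every vertex earlier than $v$ is equidistant from $v$ and $v'$, and $v$ itself contributes $\delta$ to $I(v')$. Thus $I(v')\ge I(v)+\delta$, and two siblings cannot both be tight.

Take $J$ from Lemma 5 with $\varepsilon=\eta/2$. Consider a vertex $v$ such that all vertices within distance $J$ of it are tight. An earlier vertex within this distance must be an ancestor of $v$, since otherwise the path to it would contain two tight siblings. Ancestors contribute less than $r^*$ to $I(v)$, whereas $I(v)>r-\eta\ge r^*+\eta$. So the vertices at distance greater than $J$ contribute more than $\eta$. By Lemma 5, there are at most $|T|/2$ such vertices $v$.

Every other vertex is within distance $J$ of a vertex that is not tight. Hence
$$|T|/2\le(1+r/\delta)^J\cdot2A/\eta,$$
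which gives $A\ge\kappa|T|$ for a constant $\kappa\in(0,1)$. Each term of $A$ is at most $r$, so at least $\kappa|T|/(2r)$ terms are at least $\kappa/2$. Take $\theta=\kappa/(2r)$. ∎

### C. Assembling fragile trees

Our construction needs trees that attain the growth rate $b$ at every level.

**Lemma 7.** *For $r\ge r^*$ and $D\ge1$, some rooted $r$-fragile tree of depth $D$ has at least $b^k$ vertices at level $k$ for every $k\le D$.*

*Proof.* If $b=1$, take a path. Otherwise choose $a\in(1,b)$ such that, for $1\le k\le D$, every integer below $b^k$ is at most $a^k$. If the claim fails, every rooted $r$-fragile tree has at most $a^k$ vertices at some level $k\in[1,D]$. Then $s_m\le\max_{1\le k\le D}a^ks_{m-k}$ for all $m\ge D$. By induction $s_m\le Ca^m$, which contradicts $s_m\ge b^m$. ∎

Our lower bound needs the opposite kind of statement: fragile trees can support one another only if many links join them. Let $G_0$ be obtained from a forest $G$ by deleting links. Define
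$$Z_{G_0}(v)=\sum_w\delta^{d_{vw}-1},$$
where $w$ ranges over the vertices connected to $v$ in $G$ but not in $G_0$, and distances are taken in $G$.

**Lemma 8.** *Fix $r\ge r^*$ and $\theta,\varepsilon>0$. Let $G$ have $K$ vertices, and let $G_0$ be obtained by deleting $M$ links. Suppose that all components of $G_0$ are $r$-fragile and that at least $\theta K$ vertices have $Z_{G_0}(v)\ge\theta$. Then $M=\Omega(K^{\alpha(r)-\varepsilon})$.*

*Proof.* Let $\sigma(v)\in[0,\infty]$ be the distance in $G_0$ from $v$ to the nearest endpoint of a deleted link, and put $X=\sum_w\delta^{\sigma(w)}$. Each term of $Z_{G_0}(v)$ has $d_{vw}\ge\sigma(v)+1+\sigma(w)$, so $Z_{G_0}(v)\le X\delta^{\sigma(v)}$. Let $D$ be the largest integer with $X\delta^D\ge\theta$. Then $D\ge0$, and at least $\theta K$ vertices have $\sigma(v)\le D$.

Fix $a\in(b,\delta^{-2})$ with $a\ne1/\delta$. At most $2Ms_k\le CMa^k$ vertices have $\sigma(v)=k$. Therefore
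$$K\le CMa^D,\qquad X\le CM\sum_{k=0}^D(a\delta)^k+K\delta^D\le CM\max(1,a\delta)^D.\tag{5}$$
Put $q_a=\max(\delta,a\delta^2)<1$. The second inequality gives $\theta\le X\delta^D\le CMq_a^D$, so $q_a^{-D}\le CM$. The first then gives
$$K\le CM^{1+\ln a/\ln(1/q_a)}.$$
As $a\downarrow b$, this exponent tends to $1/\alpha(r)$. ∎

## V. Robustness of a Stable Network

Put $r_H=c/f_H$ and $r_L=c/f_L$. The cost $c=c^*$ corresponds to $r_H=r^*$.

Our lower bounds share the following setup. If $R=\infty$ there is nothing to prove. Otherwise, let $G$ be an admissible network that attains $R$, and let $G'$ be the network after the removal. Let $G''$ be obtained from $G'$ by deleting every link with a low type endpoint. By Lemma 1, each subtree $S$ of $G'$ has a member with $B_S<c$. This has two consequences.

- The components of $G'$ are $r_L$-fragile, and those of $G''$ are $r_H$-fragile.
- Degrees in $G'$ are below $r_L/\delta$, so at most $R+K_Lr_L/\delta$ links of $G$ are missing from $G''$.

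### A. Costs below the critical value

When low type bacteria are few, the linear guarantee extends up to $c^*$.

**Proposition 2.** *Let $f_H<c<c^*$, and let $N$ be the least integer with $1+\delta+\dots+\delta^{N-1}\ge r_H$. Then $R\ge K_H/N-K_Lr_L/\delta$.*

*Proof.* In a tree with more than $N$ vertices, $\phi\ge1+\dots+\delta^{N-1}\ge r_H$ at every vertex. So $G''$ has at least $K_H/N$ components of high type bacteria. The first member of each joined $G$ through a link that is missing from $G''$, and these links are distinct. ∎

### B. The critical cost

Assume $c\ge c^*$, so that $c>(1+\delta)f_L$. Our constructions start from a *seed* of low type bacteria. The seed consists of a center $o$, one leaf attached to $o$, and $j$ *legs*, each a pair of bacteria with one member linked to $o$. In the seed,
$$W(o)=(1+\delta)(1+j\delta)f_L.$$
Let $j\ge1$ be the least integer that makes $o$ attractive, and put $N_0=2j+2$. If $K_L\ge N_0$ is even, we build the seed and arrange the other low type bacteria in separate pairs.

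For any number of legs, $W$ is largest at $o$. Indeed, a leaf never has larger $W$ than its neighbor, and for a leg vertex $u$ adjacent to $o$ in a seed with $i$ legs, $W(o)-W(u)=(i-1)\delta(1-\delta^2)f_L\ge0$. So cutting off one leg establishes property 1 of Lemma 2.

**Theorem 1.** *If $c=c^*$ and $K_L\ge N_0$ is even, then $R=1$ for every $K_H\ge1$.*

*Proof.* Grow a path of all the high type bacteria from $o$. This is possible because a newcomer with benefit at least $c$ has $W\ge f_H+\delta c=c$, and so is attractive.

Now cut off one leg of the seed, and let $w<c$ be the remaining low type contribution to $W(o)$. If a path of $i$ high type bacteria is still attached to $o$, its last member has benefit $c(1-\delta^{i-1})+\delta^{i-1}w<c$. The endpoints of a detached path also have benefit below $c$. Lemma 2 gives $R\le1$, and clearly $R\ne0$. ∎

*Remark 1.* The basic simulation parameters of [1, Table I] are $\delta=0.8$, $f_L=1$, $f_H=2$, $c=10$, $K_L=30$ and $K_H=70$. They satisfy $c=c^*$ and give $N_0=14$. Hence $R=1$ in that setting. This is a worst-case statement and does not describe a typical simulation run.

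### C. Costs above the critical value

We now attach many fragile trees to one center. They support one another while they grow, but none survives alone.

**Theorem 2.** *If $c>c^*$ and $K_L\ge N_0$ is even, then $R=O(K_H^{\alpha(r_H)})$ and $R=O(K_H/\log K_H)$.*

*Proof.* Take $b$ and $q$ for $r=r_H$. Let $D\ge1$ be the least integer with $(b/q)^D\ge K_H$. Let $T$ be the tree of Lemma 7, and put
$$M=1+\lceil r_H\delta^{-2}q^{-D}\rceil.$$
By (2), $M=O(K_H^{\alpha(r_H)})$.

Link $M$ high type bacteria to $o$, and grow a copy of $T$ of high type bacteria from each. Complete each level in all copies before starting the next. A newcomer at level $k+1\le D$ is at distance $k+3$ from the roots of the other copies, and at distance $2k+3$ from their vertices at level $k$. Its benefit is therefore at least
$$f_H(M-1)\max\big(\delta^{k+2},\,b^k\delta^{2k+2}\big)=f_H(M-1)\delta^2q^k\ge c,$$
so it joins. There are at least $Mb^D\ge K_H$ positions. Stopping when the high type bacteria are exhausted gives an admissible network.

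Remove the at most $M$ links from $o$ to the roots, and cut off one leg of the seed. The high type components are now $r_H$-fragile, so Lemma 2 gives $R\le M+1$.

For the second bound, let $T$ be a path of depth $D$ and replace $b,q$ by $1,\delta$. There are then at least $(D+1)\delta^{-D}$ positions. The least $D$ with $(D+1)\delta^{-D}\ge K_H$ gives $M=O(K_H/\log K_H)$. ∎

We next show that no other admissible network achieves a smaller exponent, unless it uses many low type bacteria.

**Theorem 3.** *Let $c>c^*$. There is a constant $\rho_0>0$ such that, for every $\varepsilon>0$:*

1. *$R+K_L=\Omega(K_H^{\alpha(r_H)-\varepsilon})$;*
2. *if $K_L\le\rho_0K_H$, then $R=\Omega(K_H^{\alpha(r_L)-\varepsilon})$.*

*In particular, if $K_L$ is even and $N_0\le K_L\le K_H^{\alpha(r_H)-\varepsilon_0}$ for a fixed $\varepsilon_0>0$, then*
$$R=K_H^{\alpha(r_H)+o(1)}\qquad(K_H\to\infty).$$

*Proof.* Part 1 is trivial if $K_L>K_H$, and we will choose $\rho_0\le1$. So assume $K\le2K_H$.

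Order each high type component $T$ of $G''$ by the times at which its members joined $G$. Each of its $|T|-1$ links is the link through which its later endpoint joined. Hence every member but the first joined through a link of $T$, and we have a growth order.

Each high type bacterium $v$ had benefit at least $c$ when it joined. Since no bacterium supplies more than $f_H$, this gives $I(v)+Z_{G''}(v)\ge r_H$. By Lemma 6,
$$\text{at least }\theta K_H\text{ bacteria have }Z_{G''}(v)\ge\theta.\tag{6}$$
Lemma 8, applied to $G''$ with $r_H$ and $\theta/2$, proves part 1.

For part 2, put $Y(v)=Z_{G''}(v)-Z_{G'}(v)$. This is the contribution of the vertices connected to $v$ in $G'$ by a path that contains a low type bacterium. Take $J$ from Lemma 5 with $r=r_L$ and tolerance $\theta^2/16$, and set
$$\rho_0=\frac{\theta}{4(1+r_L/\delta)^J}.$$
At most $\theta K_H/4$ bacteria lie within distance $J$ of a low type bacterium in $G'$. For each of the remaining bacteria, all terms of $Y(v)$ come from distances greater than $J$. Their values $Y(v)$ thus sum to at most $\theta^2K/16\le\theta^2K_H/8$. So at most $\theta K_H/4$ of them have $Y(v)\ge\theta/2$.

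By (6), at least $\theta K_H/2\ge\theta K/4$ bacteria have $Z_{G'}(v)\ge\theta/2$. Lemma 8, applied to $G'$ with $r_L$ and $\theta/4$, proves part 2.

The last assertion follows from Theorem 2 and from part 1 with arbitrarily small $\varepsilon<\varepsilon_0$. ∎

*Remark 2.* If $c^*<c<c^*+\delta f_H$ and $K_L\ge N_0$ is fixed and even, then $R=\Theta(K_H/\log K_H)$. To see this, take two vertices of degree at least 3 at distance $m$ in an $r_H$-fragile tree. Consider the subtree formed by the path between them and two more neighbors of each. Each of its vertices starts a path of length at least $m/2$ and has another vertex within distance 2 off that path. So $\phi\ge r^*(1-\delta^{m/2})+\delta$ everywhere on this subtree, which forces $m\le C$. As degrees are bounded, fragile trees have boundedly many leaves, and $s_k\le C$. The bounds (5) become $K\le CM(D+1)$ and $X\le CM$, which give $K\le CM\log(2M)$. Theorem 2 supplies the matching upper bound.

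Definition 1 asks only that recovery fail with positive probability. For large costs, an exponent of order $1/c$ can also be achieved with probability close to 1.

**Proposition 3.** *Let $r_H\ge r_1$, let $K_L\ge N_0$ be even, and fix $h$ and $\ell_{min}$. Let $\bar\alpha=\bar\alpha(r_H)$ be as in (4). Some admissible network has $O(K_H^{\bar\alpha})$ links whose removal makes all high type bacteria permanently singleton within $O(\log K_H)$ slots, with probability tending to 1 as $K_H\to\infty$.*

*Proof.* Repeat the construction and removal of Theorem 2 with the tree $U_D$ and the number $a$ of Proposition 1. Take $D$ least with $\delta^{-2D}\ge K_H$, and put $M=1+\lceil2r_H\delta^{-2}(a\delta^2)^{-D}\rceil$. The factor 2 compensates for the weaker bound $n_k\ge a^k/2$. Then $M=\Theta(K_H^{\bar\alpha})$, and each copy has $O(a^D)=O(K_H/M)$ members.

After the removal, a new link can only attach a high type singleton to what remains of a copy. Count that newcomer as a member of the copy. While a copy has received at most one newcomer, (3) shows that its deepest remaining original members have benefit below $(r_H-1)f_H<c$. They leave at once unless they hold a link younger than $\ell_{min}$. Such delays total at most $2\ell_{min}$ slots per copy. Hence a copy that receives at most one newcomer disappears within $t=D+1+2\ell_{min}$ slots.

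Until some copy receives a second newcomer, all degrees are bounded. A given copy is then approached with conditional probability $O(1/M)$ in each slot. So the probability that some copy receives two newcomers within $t$ slots is $O(M\cdot t^2/M^2)=o(1)$. ∎

### D. Populations with many low type bacteria

Finally, we show that the condition on $K_L$ in part 2 of Theorem 3 cannot be dropped. The example is a chain of blocks in which the collapse of each block triggers the next. We have not optimized the range of $\delta$.

**Theorem 4.** *Fix $\delta\in[0.998,1)$ and $f_L<f_H$. For every sufficiently large $c$ there is a constant $\rho_1$ such that $R=1$ whenever $K_L\ge\rho_1K_H$.*

*Proof.* Let $k$ be the least integer with $\delta^k\le1/2$. Then $k>300$ and $\delta^k>0.499$. Define
$$g_t=0.1\sum_{u=0}^{t-1}\delta^{t-u},\quad e_t=g_t+0.4\quad(0\le t<k),\qquad e_t=2\quad(k\le t\le3k).$$
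Consider the linear system
$$\sum_{u=0}^{3k}\delta^{|t-u|}w_u=1-ze_t\qquad(0\le t\le3k).$$
Its determinant is $(1-\delta^2)^{3k}\ne0$. At $z=0$ its solution is $w_0=w_{3k}=1/(1+\delta)$ and $w_u=(1-\delta)/(1+\delta)$ otherwise. We can therefore fix $z=\delta^m$, with $m\ge3$ so large that
$$w_u>0\ \text{for all }u,\qquad z\le0.04,\qquad \frac{1+0.1kz}{1-z}<1.1.$$
Put $\omega=zc$. In this proof, $O(1)$ terms are bounded independently of $c$ and of the population sizes, and $c$ is large.

*Blocks.* A *block* consists of low type bacteria. It has a path with positions $2-m,\dots,3k$, and $\lfloor cw_t/(\delta f_L)\rfloor$ leaves at each position $t\ge0$. Position $2-m$ is its *entry* and position $3k$ is its *exit*. In an isolated block,
$$W(t)=c-e_t\omega+O(1)\qquad(0\le t\le3k),$$
and $W\le\delta c+O(1)$ at every other vertex. So an isolated block has no attractive member.

*Formation.* Build a block $Q_0$, and then a block $Q_1$ whose entry is linked to the exit of $Q_0$. For $i=1,2,\dots$, do the following.

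1. For $t=0,\dots,k-1$ in turn, attach a *group* of $\lfloor0.1\omega/(\delta f_H)\rfloor$ high type leaves to position $t$ of $Q_i$.
2. Attach a high type *connector* to the exit of $Q_i$.
3. Build $Q_{i+1}$, with its entry linked to the connector.

We check that the high type bacteria accept these links. The exit of $Q_{i-1}$ is within distance $m$ of position 0 of $Q_i$. Hence $Q_{i-1}$ adds at least $\delta^{m+k}\cdot0.9c\ge0.44\omega$ to $W(t)$ for each $t<k$. When group $t$ starts, the earlier groups of $Q_i$ add $g_t\omega+O(1)$, so
$$W(t)\ge c+0.04\omega-O(1)\ge c.$$
The $k$ groups together add at least $0.1k\delta^{3k}\omega-O(1)\ge3\omega$ at the exit. The exit is then attractive, and the connector joins.

Stop as soon as the high type bacteria are exhausted. At most $K_H+1$ blocks have been built. With $\rho_1=2|Q_0|+2$, at least two low type bacteria remain. Arrange them in pairs and at most one triple, none of which has an attractive member. The resulting network is admissible.

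*Collapse.* Remove the link between $Q_0$ and $Q_1$. Property 1 of Lemma 2 holds. To check property 2, let any high type bacteria leave. Let $Q_i$ be the first block that still has a group member, or a connector at its exit. It is disconnected from all earlier blocks.

By a geometric series, $Q_{i+1}$, its groups and everything beyond it contribute at most
$$\frac{c+0.1k\omega+f_H}{1-z}\le1.1c$$
to $W$ at position 0 of $Q_{i+1}$. If $Q_{i+1}$ was not built, this contribution is absent.

If $Q_i$ still has a group member, take one at the largest occupied position $t$. Its benefit is at most
$$W(t)\le c-e_t\omega+(g_t+0.1)\omega+1.1\delta^{2k}\omega+O(1)\le c-0.025\omega+O(1)<c.$$
Otherwise, the connector at the exit of $Q_i$ has benefit at most
$$c-2\omega+1.1\delta^{-2}\omega+O(1)<c.$$
Lemma 2 now gives $R=1$. ∎

## VI. Conclusion and Future Work

Under complete information, and with a fixed even number $K_L\ge N_0$ of low type bacteria, the linear robustness guarantee of [1] extends to all costs $f_H<c<f_H/(1-\delta)$ and no further. At the critical cost, one link can undo an arbitrarily large stable network. Above it, the number of links needed is $K_H^{\alpha+o(1)}$, with $\alpha$ given by (2). The lower bound comes from the formation history: pieces that fall apart on their own must have supported one another while they grew.

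Several questions remain open. We do not know whether $r\alpha(r)$ converges as $r\to\infty$. When $K_L$ is a small multiple of $K_H$, our lower and upper exponents are $\alpha(r_L)$ and $\alpha(r_H)$, which we have shown to agree only in their order $1/c$. We also do not know whether Theorem 4 holds for every $\delta$, or how robustness behaves under incomplete information, where bacteria can join at a loss.
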